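# Shuffled Reversible Markov Chains Pass Every Invariant I.I.D. Test of Exponentially Small Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter showed that shuffled, unlabeled data can refute the iid hypothesis, with an exponentially small $p$-value if every item is duplicated. We ask whether Markov dependence can be detected in the same way. Take any reversible Markov chain on a countable set, with any start, and count the states visited once, twice, and so on in $n$ steps. We prove that this count vector is within $\ell_1$-distance $\varepsilon n$ of a Poisson mixture, except with probability $2e^{-c(\varepsilon)n}$. The rate $c(\varepsilon)>0$ is the same for all chains, and nothing is assumed about mixing, degrees, or the number of states. Hence every order- and label-invariant test with exponentially small Type I error has exponentially small power against all these chains. Against stationary finite chains, reversible or not, the power of such tests vanishes if the entropy production per step is $o(1)$ or the mixing time is $o(n)$. Neither condition can be relaxed to a small constant. Tests of fixed level are not covered, and can have power.

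## 1 Introduction

Suppose that data $X_{1:n}=X_1,\dots,X_n$ have been shuffled, and that their labels carry no meaning. What remains are the second-order counts $M_k$, the numbers of values that occur exactly $k$ times. Hutter [Hut22] observed that independence leaves a signature in these counts: as a function of $k$, their expectation is approximately a mixture of Poisson distributions. He built tests of the iid hypothesis on this signature, and left open their power against natural classes of dependent data.

The standard model of dependent data is a Markov chain. With a state space that may be huge and may depend on $n$, one would expect such chains to produce almost any counts, and some irreversible chains do produce counts far from iid ones. We show that reversible chains, that is, random walks on weighted graphs, do so only with exponentially small probability.

**Main results.** Let $\Delta(\mathbf M)$ be the $\ell_1$-distance of $\mathbf M=(M_1,M_2,\dots)$ from the cone of Poisson mixtures.

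- For every reversible chain on a countable set and every start,
$$\mathbb P[\Delta(\mathbf M)\ge\varepsilon n]\le 2e^{-c(\varepsilon)n},$$
where $c(\varepsilon)>0$ depends on $\varepsilon$ only (Theorem 9).
- An invariant test whose Type I error is exponentially small under all iid laws therefore rejects with exponentially small probability under all reversible chains. More generally, a source escapes all such tests if and only if $\Delta(\mathbf M)/n\to0$ in probability (Corollary 10).
- A sequence of stationary finite chains escapes these tests if its entropy production is $o(1)$ or its mixing time is $o(n)$. For every $b>0$ there is a sequence with entropy production at most $b$ and mixing time at most $bn$ that does not (Theorem 12).

**Contents.** Section 2 gives examples and Section 3 the definitions. Section 4 reduces all tests of exponentially small level to the statistic $\Delta$. Section 5, the core of the paper, treats walks that rarely return quickly. Section 6 reduces general reversible chains to this case, and Section 7 treats irreversible ones. Section 8 concludes. Two standard lemmas are in Appendix A.

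**Related work.** Second-order counts are well understood for special walks. For transient lattice walks they are asymptotically geometric [ET60, Pit74]. Compound Poisson approximations describe the visits to a rare set, with errors governed by hitting times [Erh99]. Pemmasani [Pem26] asks what the occupation law determines about a fixed finite chain. Tests of irreversibility such as [CR05] use the order of the data.

The closest results that are uniform over graphs concern cover times. Simple random walk on a simple graph is exponentially unlikely to visit every vertex in linear time. This was proved in [BGM13] for bounded degree, and by Dubroff and Kahn [DK21] in general. The latter also treat reversible chains in which a constant fraction of the states have comparable weights. These results concern the event $M_0=0$, which we do not treat, on $\Theta(n)$ states. We control all $M_k$ with $k\ge1$ jointly, for arbitrary weights and arbitrarily many states.

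Three of our devices have counterparts in [DK21]: a martingale built from accumulated transition probabilities, subsampling of the trajectory (a form of Maurey's method [Pis81]), and passing to a random set of states at a well-chosen scale. To remove the restrictions on size and weights, we add a dimension-free substitute for the union bound, an attribution of visits to earlier states of at least the same weight, and a loop-reversal estimate.

## 2 Examples & Applications

**Repeated items.** Let the chain repeat its current item with probability $\rho$, and otherwise draw an item from a distribution $\boldsymbol\theta$. The data abound with copies. But a rare item has approximately a Poisson number of runs, each of geometric length, and such a sum is mixed Poisson (Lemma 14). So the counts resemble those of an iid sample from a distribution other than $\boldsymbol\theta$. For a general chain, the visits to a state do not split into independent runs in this way.

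**Walking around a cycle.** Deterministic rotation on $n/2$ points visits each of them exactly twice, so $M_2=n/2$. Hutter's bound for iid data is about $n/(2e)$. The Markov property alone therefore does not suffice.

**Alternating bits.** The chain $0101\dots$ is reversible, and has $M_{n/2}=2$ for even $n$. Under any iid law this event has probability
$$\binom n{n/2}\sum_{x<y}(\theta_x\theta_y)^{n/2}\le\binom n{n/2}4^{1-n/2}=O(n^{-1/2}).$$
So a test of fixed level can detect a reversible chain, and some restriction on the level is necessary.

**Functions of a chain.** Give the edge $\{j,j+1\}$ of $\mathbb N$ the weight $n^{2j}$ and start at $1$. With probability tending to one, $X_t=t$ for all $t\le n$. For even $n$, the values $\lceil X_t/2\rceil$ then all occur exactly twice. So the theorem does not extend to functions of reversible chains.

**Data collection.** Metropolis samplers on discrete spaces, and crawlers that follow undirected links at random, are reversible chains. Once their output is shuffled, its counts cannot be expected to depart from iid counts on the linear scale, however badly the chain mixes. If such a departure is observed, it is evidence against every reversible chain, and not only against independence.

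## 3 Formalization and Preliminaries

**Notation.** State spaces are countable, and we regard them as subsets of $\mathbb N$. A *source* is a law $\mathbb P$ of $X_{1:n}$, which may depend on $n$. The iid law with marginal $\boldsymbol\theta$ is $P_{\boldsymbol\theta}$. The first- and second-order counts are
$$N_x:=\#\{t\le n:X_t=x\},\qquad M_k:=\#\{x:N_x=k\}.$$
We call $\mathbf M:=(M_k)_{k\ge1}$ the *profile*. Profiles correspond to partitions of $n$, so there are at most $e^{3\sqrt n}$ of them. We write $\mathrm{Poi}(\lambda)$ for a Poisson variable, $g_k(\lambda):=\lambda^ke^{-\lambda}/k!$, and $\mathbf g(\lambda):=(g_k(\lambda))_{k\ge1}$.

**Reversible chains.** A time-homogeneous Markov chain with kernel $p$ is *reversible* if there are weights $\pi(x)>0$ with $\pi(x)p(x,y)=\pi(y)p(y,x)$. The weights need not be summable, and the initial law is arbitrary. Reversing a path from $x$ to $y$ multiplies the product of its transition probabilities by $\pi(x)/\pi(y)$. In particular, reversing a closed path leaves this product unchanged. An iid sequence is a reversible chain on the support of $\boldsymbol\theta$.

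**Definition 1 (Poisson defect).** Let $\mathcal K\subset\ell_1$ consist of the finite nonnegative combinations of the vectors $\mathbf g(\lambda)$, $\lambda>0$. For $\mathbf m\in\ell_1$ put
$$\Delta(\mathbf m):=\inf_{\boldsymbol\mu\in\mathcal K}\|\mathbf m-\boldsymbol\mu\|_1 .$$

The function $\Delta$ is 1-Lipschitz, and $\Delta(\mathbf M)\le n$. Let $\mathcal F$ be the class of all $f:\mathbb N_0\to[-1,1]$ with
$$f(0)=0\qquad\text{and}\qquad \mathbb E f(\mathrm{Poi}(\lambda))\le0\quad\text{for all }\lambda\ge0 .$$
Letting $\lambda\to0$ shows that $f(1)\le0$ for $f\in\mathcal F$. The Hahn–Banach formula for the distance to a convex cone gives
$$\Delta(\mathbf m)=\max_{f\in\mathcal F}\sum_{k\ge1}f(k)m_k,\qquad\text{so}\qquad \Delta(\mathbf M)=\max_{f\in\mathcal F}\sum_xf(N_x).\tag{1}$$

**Tests.** A test is a function $\phi:\mathbb N^n\to[0,1]$, the probability of rejecting. It is *invariant* if it depends only on the profile.

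**Definition 2 (Level, power, hidden sources).** A test has *level* $\alpha$ if its expectation is at most $\alpha$ under every $P_{\boldsymbol\theta}$. Its *power* against a source is
$$\inf_\psi\ \mathbb E\,\phi\big(\psi(X_{\Pi(1)}),\dots,\psi(X_{\Pi(n)})\big),$$
where $\Pi$ is an independent uniform shuffle and $\psi$ ranges over the permutations of $\mathbb N$. A sequence of sources is *hidden* if, for every $a>0$, the power of every sequence of tests of level $e^{-an}$ tends to zero.

For invariant tests this is the usual power. For other tests, the infimum expresses that the labels carry no meaning.

## 4 Reducing All Tests to One

A test of small level cannot reject a profile that is likely under some iid law. So we need a lower bound on the profile maximum likelihood of [OSVZ04].

**Lemma 3 (Small defect implies large likelihood).** For every profile $\mathbf m$ of $n$ items,
$$\sup_{\boldsymbol\theta}P_{\boldsymbol\theta}[\mathbf M=\mathbf m]\ \ge\ \exp\big(-2\sqrt n-2\sqrt{n\Delta(\mathbf m)}\big),$$
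where the supremum is over finitely supported $\boldsymbol\theta$.

**Proof.** Take $\boldsymbol\mu\in\mathcal K$ and put $\Delta':=\|\mathbf m-\boldsymbol\mu\|_1$, $d_k:=(m_k-\mu_k)_+$ and $\boldsymbol\mu':=\boldsymbol\mu+\sum_kd_k\,\mathbf g(k)$. Then $\boldsymbol\mu'=\int\mathbf g\,d\omega$ for a finite measure $\omega$ on $(0,\infty)$.

Draw rates $\lambda_i$ from a Poisson process of intensity $\omega$, and then independent counts $\mathrm{Poi}(\lambda_i)$. Their second-order counts are independent $\mathrm{Poi}(\mu_k')$ variables. Given the rates and that the counts sum to $n$, the counts are multinomial. Hence the supremum is at least $\prod_kg_{m_k}(\mu'_k)$. Since $g_j(j)\ge1/(e\sqrt j)$ for $j\ge1$, minus the logarithm of this product is at most
$$\sum_{k:m_k>0}\big(1+\tfrac12\ln m_k\big)+\sum_k(\mu_k'-m_k)+\sum_{k:m_k>0}m_k\ln\frac{m_k}{\mu'_k}.$$

Let $k_1<\dots<k_h$ be the indices with $m_k>0$. Then $h\le\sqrt{2n}$ and $\sum_iim_{k_i}\le n$. Summing $\ln m_{k_i}\le\ln(\sqrt n/i)+im_{k_i}/\sqrt n-1$ and using $n^{h/2}/h!\le e^{\sqrt n}$ bounds the first sum by $\sqrt n+h/2\le2\sqrt n$.

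The second sum is at most $\sum_k(\mu_k-m_k+d_k)\le\Delta'$.

In the third sum, terms with $d_k=0$ are nonpositive. For the others, $m_k=\mu_k+d_k$ and $\mu'_k\ge\mu_k+d_kg_k(k)$. The log-sum inequality bounds such a term by $d_k\ln(1/g_k(k))\le d_k\sqrt k$. Since $\sum_kd_k\le\Delta'$ and $\sum_kkd_k\le n$, Cauchy–Schwarz bounds the total by $\sqrt{n\Delta'}$.

Now let $\Delta'\to\Delta(\mathbf m)$ and use $\Delta(\mathbf m)\le\sqrt{n\Delta(\mathbf m)}$. ∎

**Proposition 4 (The defect bounds the power).** Let $0<a\le1$ and $n\ge64/a^2$. Against any source, a test of level $e^{-an}$ has power at most
$$2e^{-an/2}+\mathbb P[\Delta(\mathbf M)\ge a^2n/64].$$

**Proof.** For $d\ge n$, let $\bar\phi_d(\mathbf m)$ be the average of $\phi$ over the sequences in $\{1,\dots,d\}^n$ with profile $\mathbf m$. A uniform shuffle and a uniform permutation of $\{1,\dots,d\}$ turn any one of these sequences into a uniformly distributed one. Hence $\bar\phi_d(\mathbf M)$ has expectation at most $e^{-an}$ under every $P_{\boldsymbol\theta}$ supported on $\{1,\dots,d\}$. By Lemma 3, for all large $d$ and all of the finitely many profiles,
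$$\bar\phi_d(\mathbf m)\le2\exp\big(-an+2\sqrt n+2\sqrt{n\Delta(\mathbf m)}\big).$$
This is at most $2e^{-an/2}$ if $\Delta(\mathbf m)<a^2n/64$. Averaging over relabelings bounds the power by $\mathbb E\bar\phi_d(\mathbf M)+\mathbb P[\max_tX_t>d]$. Let $d\to\infty$. ∎

## 5 Walks with Few Short Returns

In this section $Y_1,Y_2,\dots$ is a reversible chain on a finite set, with weights $\pi$, an arbitrary start, and natural filtration $(\mathcal G_t)$. We fix a length $\ell$ and functions $f_x\in\mathcal F$. Let $V_x$ be the number of visits of $Y_{1:\ell}$ to $x$. Our aim is to bound $\sum_xf_x(V_x)$.

**The general idea.** If each step has only a small chance of producing a visit to $x$, the visits to $x$ resemble a Poisson process whose clock is the sum of these chances. If the final clock readings were known in advance, a martingale would give the bound. They are not known, and the same Poisson processes could be stopped so as to produce quite different counts. We will show that the readings can be guessed at an exponential cost much smaller than the martingale exponent.

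**Constants.** Given $0<\eta\le1$, define in this order
$$\beta:=\frac\eta{30},\quad r:=\lceil\beta^{-2}\rceil,\quad R:=\lceil(16r/\beta^2)^2\rceil,\quad K:=\frac r\beta,\quad c_0:=\frac{\beta^2}{32r^3},$$
$$L:=(16/c_0)^2,\quad\delta:=\frac1{KL^3},\quad\gamma:=\frac{\beta\delta^2}3,\quad c_1:=\frac{\gamma^2}{4r}.$$
These numbers and their reciprocals are bounded by polynomials in $1/\eta$. Using $\ln z\le\sqrt z$, one checks
$$\begin{gathered}
R\ge\frac r\beta\ge2r,\qquad \frac2R\ln\frac{eR}2\le\frac{\beta^2}{4r},\qquad L\ge\frac{160r}\beta,\qquad\frac{8\ln L}L\le\frac{c_0}2,\\
2\delta r\le\beta,\qquad\gamma\le\beta,\qquad c_1\le\min\Big\{\frac{\beta^4}{4r},\frac{c_0}2\Big\}.
\end{gathered}\tag{2}$$

A *short return* is a pair of consecutive visits to the same state that are at most $R$ steps apart. Let $\mathrm{ret}(Y_{1:\ell})$ be the number of short returns within $Y_{1:\ell}$. A state $x$ is *sticky* if the chain started at $x$ returns within $2r$ steps with probability greater than $\delta^2$.

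**Attributing visits.** One-step transition probabilities make a poor clock, because many light states may all lead to one heavy state. Instead we attribute each visit to the last earlier time at which the weight was at least as large.

For non-sticky $x$, let $I_{s,x}$ be the indicator of the following event: $\pi(Y_s)\ge\pi(x)$, and the first $t>s$ with $\pi(Y_t)\ge\pi(x)$ satisfies $t\le s+r$ and $Y_t=x$. For sticky $x$, put $I_{s,x}:=0$. Define
$$\kappa(y,x):=\mathbb E[I_{s,x}\mid Y_s=y],\qquad V'_x(s):=\sum_{u\le s}I_{u,x},\qquad\Lambda_x(s):=\sum_{u\le s}\kappa(Y_u,x),$$
and abbreviate $V_x':=V_x'(\ell)$ and $\Lambda_x:=\Lambda_x(\ell)$.

**Lemma 5 (The attribution kernel).** For all $s,x,y$,
$$\sum_xI_{s,x}\le r,\qquad\sum_x\kappa(y,x)\le r,\qquad\sum_y\kappa(y,x)\le1,\qquad\kappa(y,x)\le\delta .$$

**Proof.** If $I_{s,x}=1$, then $x$ is one of $Y_{s+1},\dots,Y_{s+r}$. This gives the first two bounds.

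We have $\kappa(y,x)=0$ unless $x$ is non-sticky and $\pi(y)\ge\pi(x)$. In that case $\kappa(y,x)$ is the total probability of the paths from $y$ to $x$ with $1$ to $r$ steps whose interior states are lighter than $x$. Let $\kappa^*(x,y)$ be the total probability of their reversals. Then
$$\kappa(y,x)=\frac{\pi(x)}{\pi(y)}\kappa^*(x,y)\le\kappa^*(x,y).$$
The reversed paths stop when they first reach weight at least $\pi(x)$ again, so $\sum_y\kappa^*(x,y)\le1$. Finally, going from $x$ to $y$ and back shows that $\kappa(y,x)^2\le\kappa^*(x,y)\kappa(y,x)\le\delta^2$. ∎

**Lemma 6 (Attributed visits).** $\ \mathbb P\big[\sum_xf_x(V'_x)\ge5\beta\ell\big]\le2e^{-c_1\ell}$.

**Proof.** *Step 1: telescoping.* Put
$$H_x(k,\lambda):=\mathbb Ef_x(k+\mathrm{Poi}(\lambda)),\qquad D_x(k,\lambda):=H_x(k+1,\lambda)-H_x(k,\lambda).$$
Then $\partial_\lambda H_x=D_x$, $|D_x|\le2$ and $|\partial_\lambda D_x|\le4$. By Taylor's formula, for $i\in\{0,1\}$ and $z\ge0$,
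$$H_x(k+i,\lambda)-H_x(k,\lambda+z)\le(i-z)D_x(k,\lambda)+2z^2.\tag{3}$$

Let $s_x$ be the last $s\le\ell$ with $\Lambda_x(s)\le K$, and let $\Lambda^*_x:=\Lambda_x(s_x)$. For a nonnegative vector $v=(v_x)$ define
$$Z(v):=\sum_{s\le\ell}\ \sum_{x:\Lambda_x(s)\le K}\big(I_{s,x}-\kappa(Y_s,x)\big)\,D_x\big(V'_x(s-1),(v_x-\Lambda_x(s))_+\big).$$

Apply (3) to the increments of $H_x(V_x'(s),\Lambda^*_x-\Lambda_x(s))$ for $s=1,\dots,s_x$. This quantity starts at $H_x(0,\Lambda_x^*)\le0$ and ends at $f_x(V'_x(s_x))$. By Lemma 5, the quadratic terms sum to at most $2\delta r\ell\le\beta\ell$. Also $\sum_x\Lambda_x\le r\ell$, so at most $r\ell/K=\beta\ell$ states have $s_x<\ell$. Therefore
$$\sum_xf_x(V'_x)\le Z(\Lambda^*)+3\beta\ell.\tag{4}$$

*Step 2: a fixed guess.* Let $v$ be deterministic. Only states with $\pi(x)\le\pi(Y_s)$ contribute to the $s$-th term of $Z(v)$. For these states $V'_x(s-1)$ is determined by $Y_{1:s}$, because for $u<s$ the first $t>u$ with $\pi(Y_t)\ge\pi(x)$ is at most $s$.

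So the $s$-th term has conditional mean zero given $\mathcal G_s$. It is $\mathcal G_{s+r}$-measurable and at most $4r$ in absolute value. Lemma 13 gives
$$\mathbb P[Z(v)\ge\beta\ell]\le e^{-c_0\ell}.\tag{5}$$

*Step 3: a random guess.* For a vector $\xi=(\xi_y)$ of nonnegative integers, put
$$v(\xi)_x:=\min\Big\{K,\ L\sum_y\xi_y\,\kappa(y,x)\Big\}.$$
Let $\nu$ be the law under which the $\xi_y$ are independent with $\nu[\xi_y=j]=(1-L^{-2})L^{-2j}$, $j\ge0$. Each $\xi_y$ has mean at most $2L^{-2}$. For any vector $\zeta$ of nonnegative integers with sum $|\zeta|$, the point masses satisfy
$$\nu(\xi+\zeta)=L^{-2|\zeta|}\,\nu(\xi).\tag{6}$$
The number of states does not appear in (6).

Fix the trajectory. Mark each time $s\le\ell$ independently with probability $1/L$, and let $\zeta_y$ be the number of marked visits to $y$. Draw $\xi\sim\nu$ independently, and write $\mathbb E'$ for the expectation over $(\xi,\zeta)$.

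The variable $L\sum_y\zeta_y\kappa(y,x)$ has mean $\Lambda_x$ and variance at most $L\delta\Lambda_x$. For $z\ge0$ and $z'>0$ we have
$$|\min\{K,z\}-\min\{K,z'\}|\le2\sqrt K\,|\sqrt z-\sqrt{z'}|\le2\sqrt{K/z'}\,|z-z'|.$$
Hence $\mathbb E'|v(\zeta)_x-\min\{K,\Lambda_x\}|\le2\sqrt{KL\delta}=2/L$, which is trivially true also if $\Lambda_x=0$. Since $\sum_y\kappa(y,x)\le1$, adding $\xi$ changes $v(\zeta)_x$ by at most $2/L$ on average. Moreover $|\min\{K,\Lambda_x\}-\Lambda^*_x|\le\delta\le1/L$. Altogether
$$\mathbb E'|v(\xi+\zeta)_x-\Lambda_x^*|\le5/L\qquad\text{for every }x.$$
Because $D_x$ is 4-Lipschitz in $\lambda$,
$$\mathbb E'|Z(v(\xi+\zeta))-Z(\Lambda^*)|\le\frac{20}L\sum_x(V'_x+\Lambda_x)\le\frac{40r\ell}L\le\frac{\beta\ell}4 .$$

Suppose the trajectory has $Z(\Lambda^*)\ge2\beta\ell$. By two applications of Markov's inequality, with probability at least $1/2$ we have both $Z(v(\xi+\zeta))\ge\beta\ell$ and $|\zeta|\le4\ell/L$. Fix a value of $\zeta$ for which this holds with conditional probability at least $1/2$. Then (6) yields
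$$\nu\{\xi:Z(v(\xi))\ge\beta\ell\}\ge\tfrac12L^{-8\ell/L}.$$
Neither $\nu$ nor the map $v(\cdot)$ depends on the trajectory. So by (5) and Fubini's theorem, the left side has expectation at most $e^{-c_0\ell}$. With (2) we obtain
$$\mathbb P[Z(\Lambda^*)\ge2\beta\ell]\le2L^{8\ell/L}e^{-c_0\ell}\le2e^{-c_1\ell}.$$
Now use (4). ∎

**Visits that cannot be attributed.** Call a time $t$ with $r<t\le\ell$ a *record* if $\pi(Y_s)<\pi(Y_t)$ for all $t-r\le s<t$. Records can be frequent, as the walk on $\mathbb N$ in Section 2 shows. But a state that is visited only once is harmless, since $f_x(1)\le0$. Any other record lies on a loop, and loops can be reversed.

**Lemma 7 (Records at repeated states).** Outside an event of probability at most $2e^{-c_1\ell}$, the number of records $t$ with $V_{Y_t}\ge2$ is at most $8\beta\ell+2\,\mathrm{ret}(Y_{1:\ell})$.

**Proof.** Let $B_t$ be the indicator that $\pi(Y_u)<\pi(Y_t)$ for all $t<u\le t+r$, and let $b(x):=\mathbb E[B_t\mid Y_t=x]$. Call a record $t$ *high* if $b(Y_t)>\beta$, and *low* otherwise.

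*High records.* If $t$ is a record with $B_t=1$, none of the next $r$ times is a record. So at most $\ell/r\le\beta^2\ell$ records have $B_t=1$. Apply Lemma 13 to $\mathbf 1\{t\text{ is a record}\}(b(Y_t)-B_t)$. Outside an event of probability $e^{-\beta^4\ell/(2r)}$, the sum of $b(Y_t)$ over all records is at most $2\beta^2\ell$. Then there are at most $2\beta\ell$ high records.

*Low records.* Let $W(Y_{1:\ell})$ count the times $t\le\ell-r$ with $b(Y_t)\le\beta$ and $B_t=1$. Lemma 13, applied to $\mathbf 1\{b(Y_t)\le\beta\}B_t-\beta$, gives
$$\mathbb P[W\ge2\beta\ell]\le e^{-\beta^2\ell/(2r)}.\tag{7}$$

Call an interval $[s,u]\subseteq[1,\ell]$ *long* if $u-s>R$, and a *loop* if $Y_s=Y_u$. Fix a family $\mathcal I$ of disjoint long intervals. It has at most $\ell/R$ members. On the set of paths for which all members are loops, reversing each of them is a bijection that preserves probabilities.

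This bijection sends a low record $t\in[s+r,u]$ to the time $s+u-t$, which is counted by $W$ of the new path. At most $r\ell/R\le\beta\ell$ times are among the first $r$ of their interval. By (7), the probability that $\mathcal I$ consists of loops and contains at least $3\beta\ell$ low records is at most $e^{-\beta^2\ell/(2r)}$.

A family is determined by its set of at most $2\ell/R$ endpoints. So there are at most $(eR/2)^{2\ell/R}\le e^{\beta^2\ell/(4r)}$ families. Outside an event of probability $e^{-\beta^2\ell/(4r)}$, every family of disjoint long loops therefore contains at most $3\beta\ell$ low records.

The union of all long loops is covered by two such families: take a minimal subcover, order it from left to right, and separate its odd and even members. So this union contains at most $6\beta\ell$ low records. A time $t$ outside the union with $V_{Y_t}\ge2$ is an endpoint of a short return, and there are at most $2\,\mathrm{ret}(Y_{1:\ell})$ of those. Both exceptional probabilities are at most $e^{-c_1\ell}$ by (2). ∎

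**Proposition 8 (Few short returns).** For every reversible chain on a finite set, all $f_x\in\mathcal F$ and all $\ell\ge1$,
$$\mathbb P\Big[\sum_xf_x(V_x)\ge\eta\ell\ \text{ and }\ \mathrm{ret}(Y_{1:\ell})\le\gamma\ell\Big]\le5e^{-c_1\ell}.$$

**Proof.** We may assume $2r\le\gamma\ell$, since otherwise the bound exceeds one. Apply Lemma 13, with lag $2r$, to
$$\mathbf 1\{Y_t\text{ is sticky}\}\big(\delta^2-\mathbf 1\{Y_t\in\{Y_{t+1},\dots,Y_{t+2r}\}\}\big).$$
Outside an event of probability $e^{-c_1\ell}$, it gives
$$\delta^2\,\#\{t\le\ell:Y_t\text{ is sticky}\}\le\mathrm{ret}(Y_{1:\ell})+2r+\gamma\ell .$$
Exclude this event and those of Lemmas 6 and 7, and suppose $\mathrm{ret}(Y_{1:\ell})\le\gamma\ell$. Set aside three kinds of states:

- the sticky states visited by $Y_{1:\ell}$, at most $3\gamma\ell/\delta^2=\beta\ell$;
- the states visited during $[1,r]$ or $(\ell,\ell+r]$, at most $2r\le\beta\ell$;
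- the states with $V_x\ge2$ that are visited at a record, at most $10\beta\ell$.

A visit to a non-sticky $x$ at a time $t\in(r,\ell]$ is not counted in $V'_x$ if $t$ is a record. Otherwise it is counted exactly once, by the last $s<t$ with $\pi(Y_s)\ge\pi(x)$. So every remaining state has either $V_x=V'_x$, or $V_x=1$ and $V'_x=0$. In both cases $f_x(V_x)\le f_x(V_x')$. Hence
$$\sum_xf_x(V_x)\le\sum_xf_x(V_x')+24\beta\ell<29\beta\ell<\eta\ell.\qquad∎$$

## 6 General Reversible Chains

A general chain may return quickly all the time. We therefore watch it only on a sparse random set $S$ of states. A loop through few states then usually contains no other state of $S$, and becomes an immediate repetition. A loop through very many states stays long. If the density of $S$ is chosen at random over many orders of magnitude, few loops fall between these two cases.

**The reduced chain.** Let $X$ be irreducible and reversible on a finite set, and let $|S|\ge2$. Let $p_S(x,y)$ be the probability that the chain started at $x\in S$ makes its first return to $S$ at $y$. Path reversal shows that $p_S$ is reversible with weights $\pi$. Put $\rho_x:=p_S(x,x)<1$.

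Delete from $X_1,X_2,\dots$ all entries outside $S$, and split what remains into maximal runs of equal entries. Let $Y_i$ be the value and $G_i$ the length of the $i$-th run. Then $Y$ is a Markov chain with kernel $p_S(x,y)/(1-\rho_x)$ for $y\ne x$. It is reversible with weights $\pi(x)(1-\rho_x)$. Given $Y$, the $G_i$ are independent and geometric with parameters $\rho_{Y_i}$, in the sense of Lemma 14. Put
$$N_x^{(\ell)}:=\sum_{i\le\ell:\,Y_i=x}G_i .$$

For $f\in\mathcal F$, let $f_x(k)$ be the expectation of $f$ at a sum of $k$ independent geometric variables with parameter $\rho_x$. Lemma 14 shows that $f_x\in\mathcal F$. Given $Y$, the sum $\sum_xf(N_x^{(\ell)})$ has mean $\sum_xf_x(V_x)$. Its terms are independent and lie in $[-1,1]$, and all but at most $\ell$ of them vanish identically. Hoeffding's inequality and Proposition 8 give
$$\mathbb P\Big[\sum_{x\in S}f(N^{(\ell)}_x)\ge2\eta\ell\ \text{ and }\ \mathrm{ret}(Y_{1:\ell})\le\gamma\ell\Big]\le e^{-\eta^2\ell/2}+5e^{-c_1\ell}\le6e^{-c_1\ell}.\tag{8}$$

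We can now prove the main result.

**Theorem 9 (Reversible profiles are nearly mixed Poisson).** There is an absolute constant $A\ge1$ such that the following holds with $c(\varepsilon):=\exp(-(2/\varepsilon)^A)$. For every reversible Markov chain on a countable set, every initial law, every $n\ge1$ and every $0<\varepsilon\le1$,
$$\mathbb P[\Delta(\mathbf M)\ge\varepsilon n]\le2e^{-c(\varepsilon)n}.$$

**Proof.** *Reductions.* By conditioning, the start may be taken fixed. Restrict the chain to a finite set containing the start, letting it stay in place whenever it tries to leave. This preserves reversibility. As the set increases to the whole space, the law of $X_{1:n}$ converges in total variation to the original one. So we may assume the chain to be finite and, after passing to the component of the start, irreducible.

Use the constants of Section 5 with $\eta:=\varepsilon/36$, and put
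$$J:=\frac{12R}{\gamma\varepsilon},\qquad c_2:=\tfrac12c_1\varepsilon e^{-J},\qquad n_0:=(12/c_2)^2 .$$
Assume for now that $n\ge n_0$, which implies $\varepsilon^2e^{-J}n\ge24$. Fix $f\in\mathcal F$.

*The random set.* Independently of the chain, draw $q$ with density $1/(Jq)$ on $[e^{-J},1]$. Then put each state into $S$ independently with probability $q$. Let $\ell_S$ be the number of runs that begin by time $n$.

Fix a trajectory with $\sum_xf(N_x)\ge\varepsilon n$. We claim that each of the following fails with probability at most $1/6$ over $(q,S)$:
$$\sum_{x\in S}f(N_x)\ge\frac{\varepsilon qn}2,\qquad\sum_{x\in S}N_x\le6qn,\qquad\mathrm{ret}(Y_{1:\ell_S})\le\frac{\gamma\varepsilon qn}2.\tag{9}$$

Given $q$, the first sum has mean at least $\varepsilon qn$ and variance at most $qn$. Chebyshev's inequality bounds the failure probability by $4/(\varepsilon^2qn)\le1/6$. The second claim is Markov's inequality.

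For the third, consider a pair of consecutive visits of $X_{1:n}$ to a state $x$. There are fewer than $n$ such pairs in total. Each short return of $Y_{1:\ell_S}$ comes from its own pair, for which $x\in S$ and between $1$ and $R$ of the distinct intermediate states lie in $S$. If there are $d$ distinct intermediate states, this has conditional probability $q\,\mathbb P[1\le\mathrm{Bin}(d,q)\le R]$ given $q$. For every $d$,
$$\int_0^1\binom djq^j(1-q)^{d-j}\,\frac{dq}q=\frac1j\qquad(1\le j\le d).$$
So $\mathrm{ret}(Y_{1:\ell_S})/q$ has expectation at most $nR/J=\gamma\varepsilon n/12$. Markov's inequality proves the third claim.

*Transfer to the reduced chain.* When (9) holds, at least $\varepsilon qn/2\ge12$ states of $S$ are visited. So
$$\varepsilon qn/2\le\ell_S\le6qn\qquad\text{and}\qquad\mathrm{ret}(Y_{1:\ell_S})\le\gamma\ell_S .$$
Only the last run can be incomplete at time $n$, so $N_x=N_x^{(\ell_S)}$ for all but at most one $x\in S$. Hence
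$$\sum_{x\in S}f(N_x^{(\ell_S)})\ge\frac{\varepsilon qn}2-2\ge\frac{\varepsilon qn}3\ge2\eta\ell_S .$$

Thus, with probability at least $1/2$ over $S$, the event in (8) occurs for some $\ell$ between $\varepsilon e^{-J}n/2$ and $n$. For fixed $S$, the union of these events has probability at most $6ne^{-c_2n}$. Fubini's theorem gives
$$\mathbb P\Big[\sum_xf(N_x)\ge\varepsilon n\Big]\le12ne^{-c_2n}.$$

*All $f$ at once.* For each of the at most $e^{3\sqrt n}$ profiles with $\Delta\ge\varepsilon n$, choose one maximizer in (1). Since $\ln(12n)\le3\sqrt n$,
$$\mathbb P[\Delta(\mathbf M)\ge\varepsilon n]\le e^{6\sqrt n-c_2n}\le e^{-c_2n/2}\qquad(n\ge n_0).$$
The bound $2\exp(-c_2^2n/300)$ is weaker than this, and exceeds one for $n<n_0$. It therefore holds for all $n$. Finally, $J$ and $1/c_1$ are polynomially bounded in $1/\varepsilon$, so $c_2^2/300\ge\exp(-(2/\varepsilon)^A)$ for a suitable $A$. ∎

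**Corollary 10 (Consequences for tests).**

(i) For $0<a\le1$, every test of level $e^{-an}$ has power at most $4e^{-c(a^2/64)n}$ against every reversible chain on a countable set.

(ii) An arbitrary sequence of sources is hidden if and only if $\Delta(\mathbf M)/n\to0$ in probability.

**Proof.** Note that $c(\varepsilon)\le\varepsilon$. So (i) is trivial for $n<64/a^2$, and otherwise follows from Proposition 4 and Theorem 9.

The "if" part of (ii) is Proposition 4. Conversely, Theorem 9 applies to iid sequences. So the invariant test $\mathbf 1\{\Delta(\mathbf M)\ge\varepsilon n\}$ has level $e^{-c(\varepsilon)n/2}$ for large $n$. Against a hidden sequence its power must tend to zero. ∎

**Linear tests.** In [Hut22, Section 5], the Poissonized iid expectation of $T=\sum_{k\ge1}\alpha_kM_k$ is bounded by $n\bar\tau$, where
$$\bar\tau:=\sup_{\lambda>0}\frac1\lambda\sum_{k\ge1}\alpha_kg_k(\lambda).$$
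For bounded coefficients, the same constant works for all reversible chains.

**Corollary 11 (Hutter's bounds hold for reversible chains).** For each $0<\varepsilon\le1$ there is $c'>0$ such that
$$\mathbb P[T\ge(\bar\tau+\varepsilon)n]\le2e^{-c'n}$$
for all $n$, all coefficients $|\alpha_k|\le1$, and all reversible chains on countable sets.

**Proof.** We have $0\le\bar\tau\le1$. For an integer $j\ge2$, the function $\lambda\mapsto\mathbb E\min\{\mathrm{Poi}(\lambda),j\}$ is concave and increasing, vanishes at $0$, and is at least $j-\sqrt j$ at $\lambda=j$. So it is at least $(1-j^{-1/2})\min\{\lambda,j\}$. On the other hand,
$$\sum_k\alpha_kg_k(\lambda)\le\min\{\bar\tau\lambda,1\}\le(\bar\tau+1/j)\min\{\lambda,j\}.$$
Put $\tau':=(\bar\tau+1/j)/(1-j^{-1/2})$ and $\alpha_0:=0$. Then $k\mapsto(\alpha_k-\tau'\min\{k,j\})/(1+\tau'j)$ belongs to $\mathcal F$. By (1),
$$T\le\tau'n+(1+\tau'j)\Delta(\mathbf M).$$
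Choose $j$, depending only on $\varepsilon$, so that $\tau'\le\bar\tau+\varepsilon/2$. Apply Theorem 9 with $\varepsilon/(2+4j)$ in place of $\varepsilon$. ∎

For example, a random walk on any weighted graph is exponentially unlikely to visit more than $(\frac1{2e}+\varepsilon)n$ vertices exactly twice in $n$ steps. Uniform iid sampling from $n$ points shows that the constant $1/(2e)$ is optimal.

## 7 Irreversible Chains

Consider now a stationary chain on a finite set, with kernel $p$ and stationary law $\pi>0$. Its *entropy production* per step is
$$\sigma:=\sum_{x,y}\pi(x)p(x,y)\ln\frac{\pi(x)p(x,y)}{\pi(y)p(y,x)}\in[0,\infty].$$
Its *mixing time* $t_{\rm mix}\le\infty$ is the least $t\ge1$ with $\max_x\|p^t(x,\cdot)-\pi\|_{TV}\le1/4$.

**Theorem 12 (Detectable chains are irreversible and slow).** For each $n$, take $n$ steps of a stationary finite chain with entropy production $\sigma_n$ and mixing time $t_n$.

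(i) For $0<\varepsilon\le1$, we have $\mathbb P[\Delta(\mathbf M)\ge\varepsilon n]\le(\sigma_n+2/n)/c(\varepsilon)$.

(ii) If $\min\{\sigma_n,t_n/n\}\to0$, the sequence is hidden.

(iii) For every $b>0$, there is a sequence that is not hidden and has $\sigma_n\le b$ and $t_n\le bn$ for all large $n$.

Part (i) means that shuffled, unlabeled data can certify a positive entropy production for the chain that generated them.

**Proof.** (i) Let $p^*(x,y):=\pi(y)p(y,x)/\pi(x)$. The stationary chain with kernel $(p+p^*)/2$ is reversible. Let $\bar{\mathbb P}$ be the law of its first $n$ states. The chain rule and convexity give $\mathrm{KL}(\mathbb P\|\bar{\mathbb P})\le n\sigma_n/2$.

Apply the variational inequality $\mathbb EF\le\mathrm{KL}(\mathbb P\|\bar{\mathbb P})+\ln\bar{\mathbb E}e^F$ to $F:=c(\varepsilon)n\,\mathbf 1\{\Delta(\mathbf M)\ge\varepsilon n\}$. By Theorem 9, $\bar{\mathbb E}e^F\le3$. This proves (i).

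(ii) By (i), Corollary 10(ii) and passing to subsequences, it suffices to show that $t_n/n\to0$ implies $\Delta(\mathbf M)/n\to0$ in probability.

Fix an integer $j\ge2$, let $n\ge j$, and put $u:=\lceil2\log_2j\rceil t_n$. After $u$ steps the chain is within total variation $j^{-2}$ of $\pi$, from any state. Cut the infinite trajectory into $j$ successive blocks separated by gaps of length $u$. The block lengths are geometric with mean $n/j$, independent of each other and of the chain. Let $\mathbf M'$ be the profile of the union of the blocks. Adding or removing one item moves a profile by at most $2$, so
$$\mathbb E\|\mathbf M-\mathbf M'\|_1\le2n/\sqrt j+4ju .$$
The blocks can be coupled with $j$ independent stationary blocks so that they agree with probability at least $1-1/j$. Let $\mathbf M''$ be the profile of the latter.

Let $h_x$ be the probability that one block visits $x$, so that $\sum_xh_x\le n/j$. By the Markov property and lack of memory, the number of visits is geometric given that it is positive. The total count of $x$ is therefore a sum of $\mathrm{Bin}(j,h_x)$ iid geometric variables. The laws $\mathrm{Bin}(j,h)$ and $\mathrm{Poi}(jh)$ are within total variation $h$ of each other [BH84]. Lemma 14 and (1) now give
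$$\Delta(\mathbb E\mathbf M'')\le2\sum_xh_x\le2n/j .$$

Resampling one block changes $M''_k$ by at most the sum of the old and new lengths. The Efron–Stein inequality yields $\mathrm{Var}\,M_k''\le4n^2/j$. Use this for $k\le j^{1/4}$, and use $\sum_kk\,\mathbb EM''_k=n$ for larger $k$. We get
$$\mathbb E\|\mathbf M''-\mathbb E\mathbf M''\|_1\le4nj^{-1/4}.$$
Since $\Delta$ is 1-Lipschitz,
$$\mathbb P[\Delta(\mathbf M)\ge\varepsilon n]\le\frac1j+\frac{8j^{-1/4}+4ju/n}\varepsilon .$$
Let $n\to\infty$, and then $j\to\infty$.

(iii) Fix $0<w<1$ and $C>0$, and take a cycle of $d:=\lfloor wn/3\rfloor$ points. With probability $C/n$ the chain jumps to a uniform point. Otherwise it steps forward with probability $(1+w)/2$ and backward with probability $(1-w)/2$. The uniform law is stationary. The jumps give $t_n\le\lceil2n/C\rceil$, and convexity gives $\sigma_n\le w\ln\frac{1+w}{1-w}$. For small $w$ and large $C$, both meet the required bounds.

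With probability $e^{-C}-o(1)$, there is no jump and the walk completes two laps. Then all $d$ points are visited at least twice.

Let $k_0:=\lceil12/w\rceil$, and choose $\lambda_0$ with $\mathbb P[\mathrm{Poi}(\lambda_0)>k_0]\ge1/2$. Define $f(0):=0$, $f(1):=-1$, $f(k):=e^{-\lambda_0}$ for $2\le k\le k_0$, and $f(k):=-e^{-\lambda_0}$ for $k>k_0$. For $\lambda\ge\lambda_0$, the values above $k_0$ make $\mathbb Ef(\mathrm{Poi}(\lambda))\le0$. For $\lambda\le\lambda_0$, this expectation is at most $-\lambda e^{-\lambda}+\lambda e^{-\lambda_0}\le0$. So $f\in\mathcal F$.

At most $n/k_0$ points are visited more than $k_0$ times. On the event above, (1) therefore gives
$$\Delta(\mathbf M)\ge e^{-\lambda_0}(d-2n/k_0)\ge e^{-\lambda_0}(wn/6-1).$$
By Corollary 10(ii), the sequence is not hidden. ∎

## 8 Conclusion

**Summary.** The Poisson-mixture signature of iid data is shared by every reversible Markov chain on a countable set, up to an error $\varepsilon n$ and with exponentially high probability. At exponentially small levels, a departure from this signature is all that an invariant test can detect. Such tests can detect a stationary finite chain only if its entropy production does not vanish and its mixing time is at least of the order of the sample size.

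**Outlook.** Our rate $c(\varepsilon)$ is far too small for numerical use. It gives $\Delta(\mathbf M)=O(n/(\ln n)^{1/A})$ with high probability, uniformly over reversible chains, and we do not know whether a power of $n$ can be saved. Alternating bits show that some evidence against independence can survive shuffling, and its largest possible order is open. We have also not treated uncountable state spaces, where the random set of Section 6 is not available in this form.

## A Technical Lemmas

Both lemmas are standard. The second says that Pólya–Aeppli distributions are mixed Poisson.

**Lemma 13 (Azuma's inequality with a lag).** Let $U_t$ be $\mathcal G_{t+r}$-measurable, with $|U_t|\le C$ and $\mathbb E[U_t\mid\mathcal G_t]\le0$. Then for $z>0$,
$$\mathbb P\Big[\sum_{t\le\ell}U_t\ge z\ell\Big]\le\exp\Big(-\frac{z^2\ell}{2rC^2}\Big).$$

**Proof.** By convexity, $\mathbb E[e^{\vartheta U_t}\mid\mathcal G_t]\le\cosh(\vartheta C)\le e^{\vartheta^2C^2/2}$ for $\vartheta\ge0$. This bound can be iterated along each residue class modulo $r$. Hölder's inequality gives
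$$\mathbb Ee^{\vartheta\sum_tU_t}\le\prod_{i=1}^r\Big(\mathbb Ee^{r\vartheta\sum_{t\equiv i}U_t}\Big)^{1/r}\le e^{r\vartheta^2C^2\ell/2}.$$
Apply Markov's inequality with $\vartheta=z/(rC^2)$. ∎

**Lemma 14 (Geometric runs preserve Poisson mixtures).** Call $G$ geometric with parameter $\rho\in[0,1)$ if $\mathbb P[G=j]=(1-\rho)\rho^{j-1}$ for $j\ge1$. A sum of an independent $\mathrm{Poi}(\lambda)$ number of iid such variables has the law of $\mathrm{Poi}(\Xi)$ for some random $\Xi\ge0$. In particular, every $f\in\mathcal F$ has nonpositive expectation at this sum.

**Proof.** The case $\rho=0$ is trivial. Otherwise let $\Xi$ be a sum of $\mathrm{Poi}(\lambda/\rho)$ independent exponential variables of mean $\rho/(1-\rho)$. For $0\le z\le1$,
$$\mathbb Ez^{\mathrm{Poi}(\Xi)}=\mathbb Ee^{-(1-z)\Xi}=\exp\Big(-\lambda\,\frac{1-z}{1-\rho z}\Big)=\exp\big(-\lambda(1-\mathbb Ez^G)\big).$$
The last expression is the generating function of the sum. ∎
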